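# Tree-Based Variable Selection under Unknown Linear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for selecting variables with decision stumps largely assume independent features, or an oracle that decorrelates them. We remove this requirement when the features are unknown, well-conditioned linear mixtures of independent log-concave sources. A constant number of stump passes recovers any fixed fraction of the support of a sparse Lipschitz additive model from $O(s\log p)$ samples, which is optimal. Small trees do the same for models with interactions. For uniform sources, the dimension-free eigenvalue condition behind the theory of sparse additive models turns out to be false, and we prove two sharp inequalities that replace it. We also show that exact recovery can be polynomially harder: every method needs order $s^{3/2}$ samples, even with the oracle.

## 1 Introduction

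Trees are often grown in order to rank features. Kazemitabar, Amini, Bloniarz and Talwalkar [1] gave the first finite-sample, high-dimensional guarantee for such a ranking. Their method, DSTUMP, scores each of $p$ features by one split and keeps the best $s$.

For nonlinear models, their theory assumes independent features. They model correlation by mixing independent uniform sources. In that case they need a linear response, restrictions on the mixing matrix, and access to the sources themselves. They leave two problems open: to remove this access, and to handle interactions with a multi-stage method.

The main obstacle is *concurvity*. Nonlinear functions of different features can nearly cancel even when the correlation matrix is well conditioned. An accurate fit may then use the wrong features. The literature on additive models usually excludes this by assumption.

We show that concurvity does occur in the design of [1], measure it, and give a method that succeeds in spite of it.

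- A multi-stage method, MSTUMP, recovers all but an $\varepsilon$ fraction of the support from $O(s\log p)$ samples. It sees only the mixed features and allows nonlinearity, interactions and correlation together (Theorem 1).
- Exact recovery can require order $s^{3/2}$ samples. With the oracle, this is tight up to a factor $\log p$ (Theorem 2).
- For Lipschitz fits, prediction error controls the total error in variable importance, with no dependence on dimension (Theorem 3).
- For bounded sums of ordinary stumps whose leaves have probability at least $\tau$, the worst-case loss of conditioning is of order $\min\{1/\tau,\sqrt s\}$ (Theorem 4).

## 2 Related Work

The bound in [1] is $s^2\log p$. Banihashem, Hajiaghayi and Springer [2] reduce it to $s\log p$ for monotone additive models with independent features. Klusowski and Tian [3] allow dependence, but their scores estimate marginal effects, so inactive features must be marginally weaker than active ones. Scornet [4] proves consistency of multi-level impurity importance for additive models with independent features in fixed dimension.

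A second line of work studies sparse additive models under an irrepresentable condition [5], or under variants of

$$\operatorname{var}\Big(\sum_j f_j(X_j)\Big)\ \ge\ c\sum_j\operatorname{var} f_j(X_j),\tag{1}$$

as in [6, 7, 8]. The classical justification of (1) is a joint density bounded above and below on a box [9], which mixtures of uniform sources generally lack. Guo and Zhang [10] prove (1) for Gaussian copulas, with $c$ the least eigenvalue of the latent correlation matrix. Section 4 shows that the analogue for uniform sources is false. Our assumptions on the mixing involve only the ordinary correlation matrix.

Several tools are borrowed. The stagewise fit combines boosting [11] with the greedy averaging argument of Jones [12]. Comparing a variance with weak norms of derivatives is the idea of the Nečas inequality, and we take one direction from Barthe and Klartag [13]. Our work lies in the other direction. We also use Stein's equation and a Malliavin-type integration by parts. The hard design exploits the classical irregularity of the uniform location family.

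## 3 Selection consistency

We observe i.i.d. copies of $(X,y)$ and seek the set $S$ of active features. As in [1], $s=|S|$ is known. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm.

**The models.**

**Model 1** (ICA-type design). *The features are $X_j=\langle a_j,Z\rangle$, $j\in[p]$, for unknown unit vectors $a_j\in\mathbb R^d$. The sources $Z_1,\dots,Z_d$ are independent and log-concave, with mean zero and variance one.*

After standardization, the design of [1] is the case of uniform sources. Let $\Sigma=(\langle a_j,a_l\rangle)$ be the correlation matrix, and fix $0<\lambda\le\Lambda$. A set $U\subset[p]$ is *well conditioned* if the eigenvalues of $\Sigma_{UU}$ lie in $[\lambda,\Lambda]$.

**Model 2** (Sparse model with interactions). *The response is $y=F(X)+w$, where $F=\sum_{T\in\mathcal T}f_T(X_T)$ and $w$ is independent centered noise of variance $\sigma^2$.*

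*(i) The sets in $\mathcal T$ have between $1$ and $k$ elements, their union is $S$, and no feature lies in more than $D$ of them.*

*(ii) Each $f_T$ is $L$-Lipschitz in each argument.*

*(iii) For $j\in S$, let $F_j=\sum_{T\ni j}f_T$ and let $N_j$ be the other features in these sets. Then $\mathbb E\operatorname{var}(F_j\mid X_{N_j})\ge\gamma^2L^2$.*

For additive models, $k=D=1$ and (iii) reads $\operatorname{var}f_j(X_j)\ge\gamma^2L^2$. We assume neither monotonicity nor the presence of main effects. The benchmark regime of [1] is $L^2\asymp1/s$ and $\sigma\asymp1$. Constants $C,c>0$ depend only on $k,D,\lambda,\Lambda,\gamma$ and may change between occurrences.

**The MSTUMP algorithm.** Let $\mathcal L_T$ be the functions $u(x_T)$ that are 1-Lipschitz in each argument and have $|u(0)|\le1$. Fix $h$ with $1/h$ an integer. Let $\bar u$ be the multilinear interpolant of $u$ on the grid of mesh $h$ in $[-1/h,1/h]^T$, with arguments clipped to this box. Put $\mathcal G_T=\{\bar u:u\in\mathcal L_T\}\subset\mathcal L_T$.

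Each $\bar u$ is an average of regression trees, obtained by shifting the grid at random. A linear functional is maximized over $\mathcal G_T$ by a linear program whose size depends only on $h$ and $k$. Below, $T$ ranges over sets with $1\le|T|\le k$, and $\widehat{\operatorname{cov}}$ is the unbiased sample covariance.

---

**Algorithm 1** MSTUMP

**input** $J+1$ disjoint batches of $m$ observations; parameters $s,k,D,L$

Set $h=J^{-2}$ and $\hat F_0=0$.

**for** $t=1,\dots,J$ **do**

1. On batch $t$, form the residual $r=y-\hat F_{t-1}(X)$. Compute $\operatorname{score}(T)=\max_{g\in\mathcal G_T}\widehat{\operatorname{cov}}(r,g)$, with maximizer $g_T$.
2. In decreasing order of score, pick each set that is disjoint from this stage's earlier picks. Stop after $s$ picks or when no set remains.
3. Put $H_t=(k+1)DL\sum_{T\text{ picked}}g_T$ and $\hat F_t=(H_1+\dots+H_t)/t$.

**end for**

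On the last batch, compute $\hat v_j=\max_{T\ni j}\max_{g\in\mathcal G_T}\hat{\mathbb E}[g\,\partial_j\hat F_J]$.

**output** the set $\hat S$ of the $s$ features with largest $\hat v_j$

---

For $k=1$, the score of feature $j$ is $\sum_I\big|\int_I\widehat{\operatorname{cov}}(r,1\{X_j>x\})\,dx\big|$, summed over grid intervals $I$. Up to leaf-size weights, the integrand is the signed square root of the impurity reduction of the stump at $x$. Each stage is thus a DSTUMP pass on the residuals, averaged over thresholds. For fixed $J$ the running time is $O(np^k)$, where $n=(J+1)m$.

### 3.1 Support Recovery

**Theorem 1.** *Assume Models 1 and 2, with $J,p\ge2$. Suppose that every set of at most $(kJ+1)s$ features is well conditioned, and that*

$$m\ \ge\ J^{4k+6}\,(s+\sigma^2/L^2)\log p.\tag{2}$$

*Then MSTUMP satisfies $\mathbb E|S\setminus\hat S|\le Cs/\sqrt J$.*

Taking $J\asymp\varepsilon^{-2}$, and then $J\asymp(s/\delta)^2$, gives the following.

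**Corollary 1.** *In the benchmark regime, under the conditioning assumption of Theorem 1, MSTUMP recovers an expected fraction $1-\varepsilon$ of $S$ from $\operatorname{poly}(1/\varepsilon)\,s\log p$ samples. It recovers $S$ exactly, with probability $1-\delta$, from $\operatorname{poly}(s/\delta)\log p$ samples.*

The first rate is optimal in $s$ and $p$ when $s\le p^{1-c}$. Even in a linear model with independent features and Gaussian noise, one sample carries at most $sL^2/(2\sigma^2)$ nats about $S$. Locating a fixed fraction of $S$ requires order $s\log(p/s)$ nats, by Fano's inequality.

With independent features and monotone components, $s\log p$ samples also give exact recovery [2]. Under mixing, no method can match this in general.

**Theorem 2.** *Consider additive models with uniform sources. Suppose that the sources are observed and the $a_j$ are known.*

*(a) For $p>s\ge9$, there is a design with $\frac15I\preceq\Sigma\preceq4I$, and two models with increasing components, $\gamma=1/3$ and Gaussian noise, with the following property. If $n\le\sqrt s\,\sigma^2/(4L^2)$, every estimator has $\mathbb P(\hat S\ne S)\ge1/4$ under one of the two models.*

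*(b) If $[p]$ is well conditioned and $n\ge C\sqrt s\,(s+\sigma^2/L^2)\log p$, then $S$ can be recovered with probability at least $1-1/p$.*

### 3.2 Concurvity

**Lipschitz fits.** We write $\partial_j$ for derivatives in the features and $\nabla=(\nabla_i)$ for derivatives in the sources. For functions of $Z$, define

$$\|u\|_H^2=\mathbb Eu^2+\mathbb E|\nabla u|^2,\qquad\|g\|_*=\sup\{\mathbb E[gu]:u\text{ Lipschitz},\ \|u\|_H\le1\}.$$

The number $\|\partial_jG\|_*$ measures the importance of feature $j$ in a function $G$.

**Theorem 3.** *Assume Model 1. Let $G$ be any Lipschitz function of a well-conditioned set of features. With an absolute constant $C_0$,*

$$\frac{\operatorname{var}G}{C_0\Lambda}\ \le\ \sum_j\|\partial_jG\|_*^2\ \le\ \frac{C_0\sqrt\Lambda}{\lambda}\,\operatorname{sd}(G)\Big(\sum_j\|\partial_jG\|^2\Big)^{1/2}.\tag{3}$$

*In particular, if $G=\sum_jf_j(X_j)$, then $\sum_j\operatorname{var}f_j\le C\operatorname{sd}(G)\big(\sum_j\|f_j'\|^2\big)^{1/2}$.*

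There is no restriction here on the order of interactions.

**Discontinuous fits.** For $\tau\in[0,1/2]$, call $f_j$ *$\tau$-trimmed* if it is constant below the $\tau$-quantile of $X_j$ and constant above the $(1-\tau)$-quantile. Any sum of stumps on $X_j$ whose leaves have probability at least $\tau$ is $\tau$-trimmed. Write $\operatorname{osc}f=\sup f-\inf f$.

**Theorem 4.** *Assume Model 1 with uniform sources. Let $G=\sum_jf_j(X_j)$ over a well-conditioned set of $s$ features, with each $f_j$ bounded, measurable and $\tau$-trimmed. Put $V=\sum_j\operatorname{var}f_j$ and $M^2=\sum_j(\operatorname{osc}f_j)^2>0$. Then*

$$c\,\max\{\tau,s^{-1/2}\}\,\frac{V^2}{M^2}\ \le\ \operatorname{var}G\ \le\ CM^2.\tag{4}$$

Section 4 shows that the right side of (3) and the left side of (4) are attained up to constants.

A function that is constant on $N$ equiprobable bins is $(1/N)$-trimmed and satisfies $(\operatorname{osc}f)^2\le2N\operatorname{var}f$. This gives the following.

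**Corollary 2.** *In the setting of Theorem 4, functions that are constant on $N$ quantile bins satisfy (1) with constant $c/N^2$, whatever the value of $s$. In particular, the covariance matrix of the median stumps $\operatorname{sign}(X_j)$ has eigenvalues in $[c,C]$.*

### 3.3 Proof of Theorem 1

We use Theorem 3, which is proved in the supplement. Define the seminorm

$$v_j(G)=\max_{T\ni j}\ \sup_{u\in\mathcal L_T}\mathbb E[u\,\partial_jG].$$

Since $\|u\|_H\le C$ on $\mathcal L_T$, we have $v_j(G)\le C\|\partial_jG\|_*$. Also $v_j(F)=0$ for $j\notin S$. Constants in $F$ do not affect the algorithm, so assume $f_T(0)=0$.

**Lemma 1.** *For $j\in S$, $v_j(F)\ge cL$.*

*Proof.* Take $L=1$, and suppose that $v_j(F)\to0$ along a sequence of models. The function $F_j$ involves at most $kD$ features. Their joint law is centered and log-concave, with covariance between $\lambda I$ and $\Lambda I$.

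Pass to a subsequence on which the pattern of sets $T\ni j$ is fixed, each $f_T$ converges locally uniformly, and each $\partial_jf_T$ converges weak-$*$ in $L^\infty$. We may also assume that the laws converge weakly to a nondegenerate log-concave law. For log-concave densities, such convergence implies convergence in an exponentially weighted $L^1$ norm [14].

In the limit, $\mathbb E[u\,\partial_jF_j]=0$ for all $T\ni j$ and $u\in\mathcal L_T$. The same then holds for all bounded measurable $u(x_T)$. Taking $u=\partial_jf_T$ and summing gives $\|\partial_jF_j\|=0$. The support is convex, so $F_j$ is almost surely a function of $X_{N_j}$. A bounded truncation $g$ of this function has $\mathbb E(F_j-g(X_{N_j}))^2<\gamma^2$. This inequality also holds late in the sequence, contradicting (iii). ∎

**Discretization.** Put $B=\sqrt sL$. Each of $F$, $H_t$ and $\hat F_t$ satisfies

$$\sum_j\|\partial_jG\|_\infty^2\le CB^2,\tag{5}$$

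the last by convexity. Together they involve at most $(kJ+1)s$ features. By (3), each has variance at most $CB^2$.

For $u\in\mathcal L_T$ we have $|u-\bar u|\le h\sum_{j\in T}(1+x_j^2)$, so $\|u-\bar u\|\le Ch$. Let $\bar F=\sum_{T\in\mathcal T}\bar f_T$. Apply the left side of (3) to $F-\bar F$, and the right side to each of its at most $sD$ terms:

$$\operatorname{var}(F-\bar F)\le CD\sum_{T\in\mathcal T}\sum_{j\in T}\|\partial_j(f_T-\bar f_T)\|_*^2\le ChB^2=CB^2/J^2.\tag{6}$$

**One stage.** If $T\in\mathcal T$ meets a picked set, the first such set has score at least $\operatorname{score}(T)$. Each pick meets at most $kD$ members of $\mathcal T$. If some members meet no pick, then there are $s$ picks, and these members, at most $sD$ in number, score no higher than any pick. Hence

$$\widehat{\operatorname{cov}}(r,\bar F)\le L\sum_{T\in\mathcal T}\operatorname{score}(T)\le\widehat{\operatorname{cov}}(r,H_t).\tag{7}$$

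Condition on the earlier batches, and let $\Delta_t=\max_T\max_{g\in\mathcal G_T}|(\widehat{\operatorname{cov}}-\operatorname{cov})(r,g)|$. Each $g$ is $1+k/h$ times a convex combination of interpolants of $\pm1$ grid values. There are at most $p^k2^{(3/h^2)^k}$ such interpolants, all bounded by one.

The sample covariance is an average, over pairings of the batch, of means of $\lfloor m/2\rfloor$ independent terms $\frac12(r-r')(g-g')$. Jensen's inequality, symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\Delta_t\le Ch^{-k-1}\sqrt{(B^2+\sigma^2)\log p/m}\le CL/J,$$

where the last step uses (2). The function $\bar F-H_t$ combines members of the classes $\mathcal G_T$ with total weight at most $CsL$. Using (6), (7) and independence of the noise,

$$\mathbb E\operatorname{cov}(F-\hat F_{t-1},F-H_t)\le CB\operatorname{sd}(F-\bar F)+CsL\,\mathbb E\Delta_t\le CB^2/J.$$

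**Averaging.** Let $e_t=\hat F_t-F$, so that $te_t=(t-1)e_{t-1}+(H_t-F)$. Then

$$t^2\,\mathbb E\operatorname{var}e_t\le(t-1)^2\,\mathbb E\operatorname{var}e_{t-1}+CtB^2/J+CB^2.$$

Summing gives $\mathbb E\operatorname{var}e_J\le CB^2/J$. Now (3) and (5) yield

$$\mathbb E\sum_j\big(v_j(\hat F_J)-v_j(F)\big)^2\le CB^2/\sqrt J.$$

**Ranking.** Condition on $\hat F_J$. The bound $\|u-\bar u\|\le Ch$ and Hoeffding's inequality, over the same finite family, give

$$\mathbb E\big(\hat v_j-v_j(\hat F_J)\big)^2\le C\|\partial_j\hat F_J\|_\infty^2\big(h^2+h^{-2k-2}\log p/m\big).$$

The last factor is at most $2/J^2$. By (5), we get $\mathbb E\sum_j(\hat v_j-v_j(F))^2\le CB^2/\sqrt J$.

Pair each $j\in S\setminus\hat S$ with a distinct $l\in\hat S\setminus S$. We have $\hat v_l\ge\hat v_j$, while $v_l(F)=0$ and $v_j(F)\ge cL$. Each pair therefore contributes at least $cL^2$ to the sum, and the theorem follows. ∎

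## 4 A Hard Design

Let the sources be uniform on $[-b,b]$, with $b=\sqrt3$. Fix $q\ge8$ and put

$$\epsilon=(2q)^{-1/2},\qquad W=Z_{q+1}-Z_{q+2},\qquad Y_j=Z_j+\epsilon W\quad(j\le q).$$

Set $X_j=Y_j/\sqrt{1+2\epsilon^2}$ for $j\le q$, and $X_j=Z_j$ otherwise. Before rescaling, the mixing matrix is $I+N$, where $N^2=0$ and $N$ has operator norm one. Its singular values lie in $[1/2,2]$, so $\frac15I\preceq\Sigma\preceq4I$.

Let $\delta=2b\epsilon$, so that $|\epsilon W|\le\delta$. Let $g$ be the odd function that vanishes on $[0,b-2\delta]$, has slope one on $[b-2\delta,b-\delta]$, and equals $\delta$ thereafter. For $|t|\le\delta$,

$$\frac{d}{dt}\mathbb Eg(Z_1+t)=\frac{g(b+t)-g(-b+t)}{2b}=2\epsilon.$$

Given $W$, the variables $g(Y_j)$ are independent, and their sum has mean $2q\epsilon^2W=W$. Each vanishes unless $|Z_j|>b-3\delta$. Therefore

$$\mathbb E\Big(W-\sum_{j\le q}g(Y_j)\Big)^2\le q\delta^2\cdot\frac{3\delta}b=36\epsilon.\tag{8}$$

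So the best constant in (1) is $O(q^{-1/2})$, although $\Sigma$ is well conditioned.

**Sharpness of (3).** For $G=W-\sum_jg(Y_j)$ we have $\operatorname{sd}(G)\le6\sqrt\epsilon$ and $\sum_j\|\partial_jG\|^2\le C/\epsilon$, while $\|\partial_{q+1}G\|_*=1$.

**Sharpness of (4).** In $G$, clip $Z_{q+1}$ and $Z_{q+2}$ at $\pm(b-\delta)$. Since $\mathbb P(Y_j\ge b-\delta)=\mathbb P(Z_1\ge b-\delta)=\epsilon$, all components are now $\epsilon$-trimmed. Moreover $V\asymp M^2\asymp1$ and $\operatorname{var}G\le C\epsilon$. Take $q=\lfloor\min\{s-2,1/(2\tau^2)\}\rfloor$. If this is below 8, a single median stump already attains (4).

**Proof of Theorem 2(a).** Take $q=s-1$ and

$$F^{(0)}=\frac L3\Big(\sum_{j\le q}Y_j+Z_{q+1}\Big),\qquad F^{(1)}=\frac L3\Big(\sum_{j\le q}\big(Y_j+g(Y_j)\big)+Z_{q+2}\Big).$$

Both satisfy Model 2 with $\gamma=1/3$, and their supports differ. By (8), the Kullback–Leibler divergence between the laws of $n$ copies of $(Z,y)$ is at most $2nL^2\epsilon/\sigma^2\le1/2$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$. ∎

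## 5 Discussion

In the ICA-type design, correlation, nonlinearity and interactions of bounded order and overlap together cost only a constant factor when the goal is to find most of the support. Finding all of it is harder, because splits near the edges of many features can imitate a function of another feature. Averaging thresholds (Theorem 3) and requiring large leaves (Theorem 4) both limit this effect.

The powers of $J$ in (2) are large and have not been optimized. We do not know whether the rate in Theorem 2(b) can be reached without the oracle, or whether $V^2/M^2$ in (4) can be replaced by $V$. Our guarantees concern MSTUMP; they do not cover the impurity importance of a standard random forest.

---

# Supplementary Material

**Facts about log-concave laws.**

**LC-1** [15, 16]. Let $\rho$ be a log-concave density on $\mathbb R$ with variance one and distribution function $\Phi$. Then $12^{-1/2}\le\max\rho\le1$, the function $\rho\circ\Phi^{-1}$ is concave, and $\operatorname{var}u\le12\|u'\|^2$. The last inequality extends to product measures with the same constant.

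**LC-2** [13]. Under a log-concave law, every Lipschitz $G$ with $\mathbb E\nabla G=0$ satisfies

$$\operatorname{var}G\le\sum_i\big(\sup\{\mathbb E[u\nabla_iG]:\mathbb E|\nabla u|^2\le1\}\big)^2.$$

## A Proof of Theorem 3

Constants in this section are absolute.

**Lemma 2.** *Let $\rho$ be as in LC-1, and let $f,u$ be Lipschitz with $\mathbb Ef=0$. Then*

$$|\mathbb E[f'u]|\le C\big(\|f\|\,\|f'\|\,\|u\|\,\|u\|_H\big)^{1/2}.$$

*Proof.* Take $\rho$ upper semicontinuous, with mode $x_0$ and maximum $\rho_0$. By concavity of $\rho\circ\Phi^{-1}$, we have $\rho_0\Phi\le\rho$ to the left of $x_0$ and $\rho_0(1-\Phi)\le\rho$ to the right. For Lipschitz $g$,

$$g(x_0)^2-\mathbb Eg^2=\int_{-\infty}^{x_0}(g^2)'\,\Phi-\int_{x_0}^\infty(g^2)'(1-\Phi).$$

Hence $\rho_0g(x_0)^2\le\|g\|^2+2\|g\|\|g'\|$. Let $d\rho$ be the distributional derivative of $\rho$, including jumps. Unimodality gives

$$\int g^2|d\rho|=2\rho_0g(x_0)^2+\int\operatorname{sign}(x-x_0)(g^2)'\rho\le7\|g\|\|g\|_H.$$

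Now $\mathbb E[f'u]=-\mathbb E[fu']-\int fu\,d\rho$, and also $|\mathbb E[f'u]|\le\|f'\|\|u\|$. Thus

$$|\mathbb E[f'u]|\le\min\{\|f\|\|u'\|,\|f'\|\|u\|\}+7\big(\|f\|\|f\|_H\|u\|\|u\|_H\big)^{1/2}.$$

Bound the minimum by the geometric mean, and use $\|f\|_H^2\le13\|f'\|^2$. ∎

**Tensorization.** Put $\mathcal N(G)=\sum_i\|\nabla_iG\|_*^2$. We claim that

$$c\operatorname{var}G\le\mathcal N(G)\le C\operatorname{sd}(G)\,\big(\mathbb E|\nabla G|^2\big)^{1/2}.\tag{9}$$

For the left side, apply LC-2 to $G-\langle\mathbb E\nabla G,Z\rangle$. By LC-1, the $i$th supremum is at most $\sqrt{13}\,\|\nabla_iG\|_*$. The subtracted linear function has variance $|\mathbb E\nabla G|^2\le\mathcal N(G)$.

For the right side, take Lipschitz $u_1,\dots,u_d$ with $\sum_i\|u_i\|_H^2\le1$. Let $\mathbb E_l$ integrate out $Z_l$, and let $G=\sum_RG_R$ be the Hoeffding decomposition in the sources. For $R\not\ni i$, define

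$$u_{i,R}=\prod_{l\in R}(I-\mathbb E_l)\prod_{l\notin R\cup\{i\}}\mathbb E_l\,u_i,\qquad G_{i,R}=G_{R\cup\{i\}}.$$

For fixed $i$, these orthogonal projections sum to the identity and commute with $\nabla_i$. Hence $\mathbb E[u_i\nabla_iG]=\sum_R\mathbb E[u_{i,R}\nabla_iG_{i,R}]$.

Each $G_{i,R}$ is centered in $Z_i$, so Lemma 2 applies in that coordinate. Then apply Hölder's inequality with four equal exponents, over the other coordinates and over $(i,R)$. This gives $\sum_i\mathbb E[u_i\nabla_iG]\le C(A_1A_2A_3A_4)^{1/4}$, where

$$A_1=\sum_{i,R}\frac{\|G_{i,R}\|^2}{|R|+1}=\operatorname{var}G,\qquad A_2=\sum_{i,R}\|\nabla_iG_{i,R}\|^2=\mathbb E|\nabla G|^2,$$

$$A_3=\sum_{i,R}(|R|+1)\|u_{i,R}\|^2=\sum_i\Big(\|u_i\|^2+\sum_{l\ne i}\|u_i-\mathbb E_lu_i\|^2\Big)\le12,$$

$$A_4=\sum_{i,R}\big(\|u_{i,R}\|^2+\|\nabla_iu_{i,R}\|^2\big)\le1.$$

The supremum of $\sum_i\mathbb E[u_i\nabla_iG]$ over $(u_i)$ is $\mathcal N(G)^{1/2}$. This proves (9).

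**From sources to features.** The norm $\|\cdot\|_*$ is dual to a Hilbert norm, so it comes from an inner product. Since $\nabla G=\sum_ja_j\partial_jG$,

$$\mathcal N(G)=\sum_{j,l}\Sigma_{jl}\langle\partial_jG,\partial_lG\rangle_*.$$

This lies between $\lambda$ and $\Lambda$ times $\sum_j\|\partial_jG\|_*^2$. Also $\mathbb E|\nabla G|^2\le\Lambda\sum_j\|\partial_jG\|^2$. Thus (9) gives (3). The additive statement follows because, for a single feature, (9) gives $\operatorname{var}f_j\le C\|f_j'\|_*^2$. ∎

## B Proof of Theorem 4

Rescale so that $Z$ is uniform on $[-1,1]^d$; this changes only constants. Write $\mathbb E_{i,z}$ for expectation given $Z_i=z$, and put $\|u\|_{H^2}^2=\|u\|_H^2+\mathbb E\|\nabla^2u\|_F^2$. We use the elementary trace bound

$$\mathbb E_{i,z}u^2\le C\big(\|u\|^2+\|\nabla_iu\|^2\big).\tag{10}$$

### B.1 Technical lemmas

In Lemmas 3 and 4, $X=\langle a,Z\rangle$ with $|a|=1$, and $f$ is smooth with $|f|\le1$.

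**Lemma 3.** *If $f$ is constant on $[-t,t]$, with $t\ge0$, then $|\mathbb E[f'(X)u]|\le C\|u\|_H/(1+t)$.*

*Proof.* Subtract $f(0)$, so that $|f(X)|\le2(1+|X|)/(1+t)$. Suppose first that some $|a_l|\ge1/10$. Integration by parts gives

$$a_l\,\mathbb E[f'u]=\tfrac12\mathbb E_{l,1}[fu]-\tfrac12\mathbb E_{l,-1}[fu]-\mathbb E[f\nabla_lu],\tag{11}$$

and the claim follows from Cauchy–Schwarz and (10).

Otherwise put $\zeta_l=a_l(1-z_l^2)$ and $\Gamma=\langle a,\zeta\rangle\le1$. The weighted AM–GM inequality gives $\Gamma\ge\prod_l(1-z_l^2)^{a_l^2}$. Since $100a_l^2\le1$, Jensen's inequality yields

$$\mathbb E\Gamma^{-50}\le\big(\mathbb E(1-Z_1^2)^{-1/2}\big)^{100}\le C.$$

Define

$$\mathcal Pu=-\operatorname{div}(u\zeta/\Gamma)=\frac{2Xu-\langle\zeta,\nabla u\rangle}{\Gamma}+\frac{u\langle\zeta,\nabla\Gamma\rangle}{\Gamma^2}.$$

Since $\zeta_l$ vanishes at $z_l=\pm1$, integration along coordinate lines gives $\mathbb E[f'u]=\mathbb E[f\,\mathcal Pu]$. The vectors $\zeta$ and $\nabla\Gamma$, and the operator norms of their Jacobians, are bounded by 2. Therefore

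$$|\mathcal Pu|\le C(1+|X|)\,\Gamma^{-2}(|u|+|\nabla u|),$$

$$|\mathcal P^2u|\le C(1+|X|)^2\,\Gamma^{-5}(|u|+|\nabla u|+\|\nabla^2u\|_F).\tag{12}$$

Each moment of $X$ is bounded uniformly in $a$, so the first estimate and Hölder's inequality finish the proof. ∎

**Lemma 4.** *Let $f$ be $\tau$-trimmed, with $\tau>0$, and put $\kappa=\tau/50$.*

*(a) Suppose $|a_l|\ge1/20$ and $|\theta|\le\kappa$. Let $r$ be $a$ with entry $l$ set to zero, and possibly also one other entry of size at most $\kappa$. Then*

$$|\mathbb E[f'(\pm a_l+\theta+\langle r,Z\rangle)\,u]|\le C\|u\|_H/\tau.$$

*(b) If $|a_i|\le\kappa$ and $u$ is a smooth function of the other sources, then $|\mathbb E_{i,z}[f''(X)u]|\le C\|u\|_{H^2}/\tau$ for all $z$.*

*Proof.* (a) If $|r|\ge\kappa$, apply Lemma 3 in direction $r/|r|$ with $t=0$. Rescaling costs a factor $1/|r|$. Otherwise $\mathbb E|X-a_lZ_l|\le2\kappa$, so

$$\mathbb P(X\ge|a_l|-2\kappa)\le\frac{4\kappa}{2|a_l|}<\tau.$$

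By symmetry, $f$ is then constant on each half-line $\pm x\ge|a_l|-2\kappa$. Apply Lemma 3 with $t=\kappa/|r|$. If $r=0$, the expectation vanishes.

(b) Delete entry $i$ from $a$ and normalize. If all remaining entries are below $1/10$ in size, integrate by parts twice with $\mathcal P$ and use (12). Otherwise some $|a_l|\ge1/20$, and we use (11) with $f'$ in place of $f$. Lemma 3 bounds the last term. The two face terms are bounded by (a), with $\theta=a_iz$, and by (10) applied to $u$ and its first derivatives. ∎

For $0<\eta\le1$, let $\omega(z)=(1-(1-|z|)/\eta)_+$ and $\phi=1-\omega$. Then $\mathbb E\omega(Z_i)\le\eta$. For a Lipschitz vector field $Q$, define $\psi_Q=-\sum_i\nabla_i(\phi(z_i)Q_i)$.

**Lemma 5.** *For Lipschitz $G$, we have $\mathbb E[G\psi_Q]=\sum_i\mathbb E[\phi(Z_i)Q_i\nabla_iG]$. Moreover $\|\psi_Q\|^2\le C\eta^{-1}\sum_i\|Q_i\|_H^2$.*

*Proof.* The function $R_i=\phi(z_i)Q_i$ vanishes at $z_i=\pm1$, which gives the identity. For smooth $Q$, two integrations by parts give $\mathbb E[\nabla_iR_i\nabla_lR_l]=\mathbb E[\nabla_lR_i\nabla_iR_l]$. Hence $\|\psi_Q\|^2\le\sum_i\mathbb E|\nabla R_i|^2$. Now use $\mathbb E\phi'(Z_i)^2=1/\eta$ and (10). The general case follows by mollification. ∎

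### B.2 The main argument

By mollification, at the cost of halving $\tau$, we may take the $f_j$ smooth. Center them, so that $|f_j|\le M_j:=\operatorname{osc}f_j$. Lemma 3 gives $\|f_j'\|_*\le CM_j$, so the upper bound in (4) follows from (3). For the lower bound, assume $V>0$, put $K=\min\{\sqrt s,1/\tau\}$, and let $\eta\le1/(50K)$.

**A dual vector field.** Let $\rho_j$ and $\Phi_j$ be the density and distribution function of $X_j$, which is log-concave. Define $u_j(x)=\rho_j(x)^{-1}\int_x^\infty f_j\rho_j$. Then

$$\mathbb E[f_j'u_j]=\operatorname{var}f_j,\qquad u_j'=-f_j-(\log\rho_j)'u_j.$$

Put $m_j=\min\{\Phi_j,1-\Phi_j\}/\rho_j$. By LC-1, $m_j\le C$ and $|(\log\rho_j)'|\,m_j\le1$. Up to sign, $u_j(x)/m_j(x)$ is the mean of $f_j$ over the less probable side of $x$. It is bounded by $M_j$, and its $L^2$ norm is at most $2\|f_j\|$ by Hardy's inequality. Therefore

$$|u_j|+|u_j'|\le CM_j,\qquad\|u_j\|_H\le C\|f_j\|.$$

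Let $(b_j)$ be the basis dual to $(a_j)$ in their span. Its Gram matrix is at most $\lambda^{-1}I$. Set $Q=\sum_ju_j(X_j)b_j$. Then

$$\langle a_j,Q\rangle=u_j,\qquad\sum_i\|Q_i\|_H^2\le CV,\qquad\sup|Q|^2+\sum_i\operatorname{Lip}(Q_i)^2\le CM^2.\tag{13}$$

The last bound uses $|\nabla Q_i|^2\le C\sum_jb_{ji}^2M_j^2$. Let $q_i$ be the supremum over $z$ of the $H$-norm of $Q_i$ on the slice $Z_i=z$. Changing one coordinate moves $Q_i$ by at most $2\operatorname{Lip}(Q_i)$, so $\sum_iq_i^2\le CM^2$.

Since $\mathbb E\langle\nabla G,Q\rangle=V$, Lemma 5 gives

$$V\le C\operatorname{sd}(G)\sqrt{V/\eta}+|\mathcal E|,\qquad\mathcal E=\sum_{j,i}a_{ji}\,\mathbb E[\omega(Z_i)f_j'Q_i].\tag{14}$$

We will show that

$$|\mathcal E|\le C\eta KM^2.\tag{15}$$

As $V\le M^2$, we may then choose $\eta=cV/(KM^2)$ and absorb $\mathcal E$ in (14). This gives $\operatorname{var}G\ge c\eta V$, which is (4).

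Call a pair $(j,i)$ *dominant* if $a_{ji}^2>1/2$. Call it *light* if $K<\sqrt s$ and $|a_{ji}|\le\tau/50$. Call it *middle* otherwise. Put $\mu_i^2=\sum_ja_{ji}^2M_j^2$, so that $\sum_i\mu_i^2=M^2$. Since $\sum_ja_{ji}^2\le\Lambda$, each $i$ lies in at most $CK^2$ pairs that are not light. Hence

$$\sum_{j:\,(j,i)\text{ not light}}|a_{ji}|M_j\le CK\mu_i.\tag{16}$$

**Middle pairs.** Lemma 3 on the slice gives $|\mathbb E_{i,z}[f_j'Q_i]|\le CM_jq_i$. By (16), these pairs contribute at most $C\eta K\sum_i\mu_iq_i\le C\eta KM^2$.

**Light pairs.** Here $K=1/\tau$. Fix $i$ and $z$, and let $g_i=\sum_{j:\,(j,i)\text{ light}}a_{ji}f_j'$. We bound the covariance of $g_i$ with $Q_i$ on the slice, and then its mean.

Let $u$ be a finite sum of Neumann eigenfunctions of the slice; such sums are dense for the $H$-norm. Solve $-\Delta\varphi=u-\mathbb E_{i,z}u$ with Neumann boundary conditions. The eigenfunctions are products of cosines, and the nonzero eigenvalues exceed one. Parseval's identity therefore gives $\sum_l\|\nabla_l\varphi\|_{H^2}^2\le2\|u\|_H^2$. By Lemma 4(b) and Cauchy–Schwarz,

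$$|\operatorname{cov}_{i,z}(g_i,u)|=\Big|\sum_{j:\,(j,i)\text{ light}}a_{ji}\,\mathbb E_{i,z}[f_j''\langle a_j,\nabla\varphi\rangle]\Big|\le CK\mu_i\Big(\sum_j\|\langle a_j,\nabla\varphi\rangle\|_{H^2}^2\Big)^{1/2}\le CK\mu_i\|u\|_H.$$

Lemma 4(b) with $u=1$ also gives $|\mathbb E_{i,z}f_j'-\mathbb Ef_j'|\le CK|a_{ji}|M_j$. Combining this with $|\mathbb Ef_j'|\le CM_j$, (16) and $\sum_ja_{ji}^2M_j\le\sqrt\Lambda\,\mu_i$, we get

$$|\mathbb E_{i,z}g_i|\le|\beta_i|+CK\mu_i,\qquad\text{where }\beta_i=\sum_ja_{ji}\mathbb Ef_j'\text{ and }\sum_i\beta_i^2\le CM^2.$$

So the light pairs contribute at most $C\eta\sum_i(|\beta_i|+K\mu_i)q_i\le C\eta KM^2$.

**Dominant pairs.** Each $j$ lies in at most one such pair, and each $i$ in at most $2\Lambda$.

Suppose $K<\sqrt s$. On the support of $\omega$, the point $z$ is within $\tau/50$ of $\pm1$. Lemma 4(a) gives $|\mathbb E_{i,z}[f_j'Q_i]|\le CKM_jq_i$, and the total is at most $C\eta KM^2$.

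Suppose $K=\sqrt s$, and let $r$ be $a_j$ with entry $i$ set to zero. By (13), $a_{ji}Q_i=u_j-\langle r,Q\rangle$, and the $H$-norm of $\langle r,Q\rangle$ on a slice is at most $C|r|M$. This factor $|r|$ cancels the cost of applying Lemma 3 in direction $r/|r|$. Thus

$$|\mathbb E[\omega(Z_i)f_j'\langle r,Q\rangle]|\le C\eta M_jM,$$

and these terms sum to at most $C\eta\sqrt s\,M^2$.

It remains to bound $\mathbb E[\omega(Z_i)f_j'u_j]$. For a half-line $I$, integration by parts with $(u_j\rho_j)'=-f_j\rho_j$ gives

$$|\mathbb E[f_j'u_j1\{X_j\in I\}]|\le2M_j^2\,\mathbb P(X_j\in I).$$

Split $\omega$ into its two monotone parts $\omega_\pm$. The variable $\langle r,Z\rangle$ is log-concave or zero, so the law of $Z_i$ given $X_j=x$ is stochastically monotone in $x$. Hence $\mathbb E[\omega_\pm(Z_i)\mid X_j=x]$ is nonnegative and monotone, and so is an integral of indicators of half-lines. It follows that $|\mathbb E[\omega(Z_i)f_j'u_j]|\le2\eta M_j^2$. This proves (15) and the theorem. ∎

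## C Proof of Theorem 2(b)

We keep the notation of Section B, with $(b_j)$ now dual to all $p$ vectors $a_j$. By Lemma 1, we can fix a constant mesh $h$ such that $\max_{u\in\mathcal G_{\{j\}}}\mathbb E[uf_j']\ge cL$ for $j\in S$. This maximum is zero for $j\notin S$.

For $u\in\mathcal G_{\{j\}}$, take $Q=u(X_j)b_j$. By Lemma 5,

$$\operatorname{cov}(y,\psi_Q)=\mathbb E[uf_j']-\sum_i\sum_{l\in S}b_{ji}a_{li}\,\mathbb E[\omega(Z_i)f_l'u].$$

**Bias.** We have

$$|\mathbb E_{i,z}[f_l'u]-\mathbb E[f_l'u]|\le CL(|a_{li}|+|a_{ji}|).$$

This is trivial if $a_{li}^2>1/2$. Otherwise mollify $f_l$, differentiate in $z$, and apply Lemma 3 to the bounded function $f_l'$.

Replacing $\mathbb E_{i,z}$ by $\mathbb E$ turns the double sum into $\mathbb E\omega(Z_1)\,\mathbb E[uf_j']$, by duality. Moreover,

$$\sum_i|b_{ji}|\sum_{l\in S}\big(a_{li}^2+|a_{li}a_{ji}|\big)\le2|b_j|\sqrt{s\Lambda},$$

because the numbers $\sum_{l\in S}a_{li}^2$ are at most $\Lambda$ and sum to $s$. Therefore $|\operatorname{cov}(y,\psi_Q)-\mathbb E[uf_j']|\le C\eta\sqrt s\,L$. Take $\eta=c/\sqrt s$ with $c$ small.

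**Variance.** With $G=F-\mathbb EF$, we have $G\psi_Q=\psi_{GQ}+\sum_i\phi(z_i)Q_i\nabla_iG$. Since $\|G\|_H^2\le CsL^2$, Lemma 5 gives

$$\mathbb E\big[(y-y')^2\psi_Q^2\big]\le C(sL^2+\sigma^2)/\eta,$$

where $y'$ is an independent response. The variable $(y-y')\psi_Q$ has mean $\operatorname{cov}(y,\psi_Q)$.

Estimate this mean by a median of $C\log p$ block means, for each $j$ and each of the boundedly many grid functions spanning $\mathcal G_{\{j\}}$. If $n\ge C\sqrt s\,(s+\sigma^2/L^2)\log p$, then with probability at least $1-1/p$ all errors are a sufficiently small multiple of $L$. Extend the estimates linearly and maximize over $u\in\mathcal G_{\{j\}}$. The $s$ largest values identify $S$. ∎
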